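# A Clipped Harmonic Projection Learns Infinite-Width ReLU Networks Uniformly with Minimax Optimal Rate in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider recovering a bias-free two-layer ReLU network, of unit variation norm and arbitrary or infinite width, at every point of the unit sphere in $\mathbb R^d$. We determine the minimax sup-norm risk from $n$ noisy uniform samples up to absolute constants, simultaneously for all $n$ and all $d\ge3$. With unit noise and $N=\max\{e,n/d^2\}$, it is
$$\Big(\frac1d+\frac1{\log N}\Big)\Big(\frac{\log N}{N}\Big)^{1/(d+1)}.$$
Hence accuracy $\varepsilon\in[1/d,c]$ costs $d^2e^{\Theta(1/\varepsilon)}$ samples. There is no curse of dimensionality at any fixed accuracy, whereas earlier upper bounds were superpolynomial in $d$. The rate is attained by an explicit linear estimator. Without noise, $d\,e^{O(1/\varepsilon)}$ samples suffice, and the same number of random neurons approximates every network in the class uniformly. The exponential dependence on $1/\varepsilon$ persists under adaptive noisy queries and under deterministic exact queries.

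## 1 Introduction

Generalization bounds for neural networks usually control an average error. For two-layer networks of bounded variation norm, that error decays at a rate independent of width and dimension (Barron, 1993; Bach, 2017). An average guarantee says little once the learned function is maximized, attacked, or tested on another distribution. These uses call for a small error at every input, a task known as $L^\infty$-recovery.

Most results on $L^\infty$-recovery of networks are negative. A single ReLU neuron with a bias can be supported on an exponentially small cap (Dong, Yang and Ma, 2021). Networks with three or more layers can require exponentially many exact, adaptive queries (Berner, Grohs and Voigtlaender, 2023). For bias-free two-layer networks, Dong and Ma (2023) showed that the infinite-width class requires exponentially many samples at accuracies that shrink polynomially with $d$. They obtained polynomial bounds by replacing worst-case networks with Gaussian random fields.

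The sample complexity of the infinite-width class itself has remained undetermined. As Dong and Ma observe, parameter recovery does not apply to it, and the available algorithms (Mhaskar, 2006, 2019) use quasi-polynomially or exponentially many samples. The classical rate for Lipschitz functions (Stone, 1982) is informative only when $n$ is exponential in $d$. To our knowledge, it was open even whether error $0.01$ can be reached with $\mathrm{poly}(d)$ samples.

Theorem 3.1 settles the problem by giving the minimax risk for all $n$ and $d$. With unit noise, every small fixed accuracy costs $\Theta(d^2)$ samples. Polynomially many samples suffice exactly when $\varepsilon\gtrsim1/\log d$, and exponentially many are needed exactly when $\varepsilon\lesssim1/d$.

**Uniform Approximation by Fixed Neurons.** Random features approximate a single neuron poorly in relative $L^2$ error (Yehudai and Shamir, 2019; Ghorbani et al., 2021). Relative to the sup norm, we find that $d\,e^{O(1/\varepsilon)}$ random bias-free neurons approximate all bias-free neurons at once. We also show that no $n$ fixed neurons, $d\le n\le e^d$, achieve an error below $c/\log n$, however large their coefficients.

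Section 2 describes the problem and the estimator, Section 3 states the results, and Section 4 derives them from four key results proved in the appendix.

**Notations.** Throughout, $d\ge3$ and $\mathbb S=\mathbb S^{d-1}$. The norm $\|\cdot\|_2$ and the expectation $\mathbb E_x$ refer to the uniform distribution on $\mathbb S$. For a function $Q$ on $[-1,1]$, $\|Q\|_2$ is the norm of $x\mapsto Q(z\cdot x)$ for any $z\in\mathbb S$. The letters $c,C$ denote positive absolute constants that may change between occurrences, while numbered constants are fixed. The symbols $\lesssim$ and $\asymp$ hide absolute constants only.

## 2 Problem Setup

### 2.1 Two-Layer Networks of Infinite Width

Let $\sigma(t)=\max\{t,0\}$. The target class is
$$\mathcal F=\Big\{x\mapsto\int_{\mathbb S}\sigma(w\cdot x)\,d\nu(w):\ \nu\text{ a signed measure},\ \|\nu\|_{\rm TV}\le1\Big\}.$$
It contains every finite network $\sum_ja_j\sigma(w_j\cdot x)$ with $\sum_j|a_j||w_j|\le1$. Each $f\in\mathcal F$ has $\|f\|_\infty\le1$ and $\|f\|_2\le d^{-1/2}$.

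### 2.2 The Task of Uniform Recovery

We observe $y_i=f(x_i)+\tau\xi_i$ for $i\le n$. The $x_i$ are uniform on $\mathbb S$, the $\xi_i$ are standard Gaussian, and all are independent. Dong and Ma (2023) take $\tau=1$. The minimax risk, over possibly randomized estimators, is
$$R(n,d,\tau)=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|_\infty .$$

### 2.3 Estimation by a Clipped Harmonic Projection

Let $P_k$ be the Gegenbauer polynomial of $\mathbb S$ with $P_k(1)=1$, and let $\lambda_k=\mathbb E_x|z\cdot x|P_k(z\cdot x)$. Appendix B gives $\lambda_k$ in closed form. For even $K\ge2$, truncate the Chebyshev series of $|t|$ and re-expand it:
$$p_K(t)=\frac2\pi+\frac4\pi\sum_{j=1}^{K/2}\frac{(-1)^{j-1}}{4j^2-1}T_{2j}(t)=\sum_{k\le K,\ k\text{ even}}b_kP_k(t).\tag{1}$$
The absolute constant $A_0\ge1$ below is fixed in Appendix C.1.

> **Algorithm 1** (input: the sample and an even $K\ge2$)
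>
> 1. Set $q=\sum_{k\le K,\ k\text{ even}}(b_k/\lambda_k)P_k$.
> 2. Set $L=\min\{1,\sqrt{A_0K/d}\}$, and let $[s]_L$ be the point of $[-L,L]$ nearest to $s$.
> 3. Set $Q(s)=q([s]_L)+d\cdot s$.
> 4. Return $\hat f(z)=\frac1n\sum_{i=1}^ny_iQ(z\cdot x_i)$.

Without clipping, this is an empirical, reweighted projection onto the spherical harmonics of degree at most $K$. Once $q$ is computed, one evaluation of $\hat f$ takes $O(n(d+K))$ arithmetic operations.

## 3 Summary of Main Results

### 3.1 The Minimax Rate in Every Dimension

**Theorem 3.1.** Let $n\ge1$, $\tau\ge d^{-1/2}$ and $N=\max\{e,n/(\tau^2d^2)\}$. Then
$$R(n,d,\tau)\asymp\rho_d(N):=\Big(\frac1d+\frac1{\log N}\Big)\Big(\frac{\log N}N\Big)^{1/(d+1)}.$$
When $N$ exceeds an absolute constant, Algorithm 1 attains this rate with some $K\asymp1/\rho_d(N)$.

Table 1 inverts the rate for $\tau=1$. For fixed $d$, the exponent is that of Lipschitz regression in dimension $d-1$. The prefactor is what makes recovery possible when $n\ll e^d$.

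*Table 1: Sample complexity of $L^\infty$-recovery to accuracy $\varepsilon$.*

| Result | Targets | Samples |
|---|---|---|
| Stone (1982) | Lipschitz functions | sharp for fixed $d$ |
| Mhaskar (2006, 2019) | two-layer networks | upper bounds superpolynomial in $d$ |
| Dong and Ma (2023) | Gaussian fields with fast spectral decay | polynomial |
| Dong and Ma (2023) | infinite-width ReLU, inverse polynomial $\varepsilon$ | exponential lower bound |
| **Theorem 3.1** | $\mathcal F$, $\ 1/d\le\varepsilon\le c$ | $d^2e^{\Theta(1/\varepsilon)}$ |
| **Theorem 3.1** | $\mathcal F$, $\ \varepsilon\le c/d$ | $\big(\Theta(1)/(d\varepsilon)\big)^{d+1}\log(1/\varepsilon)$ |

The same analysis determines how far the average error controls the worst-case error.

**Theorem 3.2.** For every $\eta\in(0,1]$,
$$\sup\big\{\|f\|_\infty:\ f\in\mathcal F,\ \sqrt d\,\|f\|_2\le\eta\big\}\asymp\Big(\frac1d+\frac1{\log(e/\eta)}\Big)\eta^{2/(d+1)}.$$

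This applies to any training procedure with output in $\mathcal F$. If $f,g\in\mathcal F$ and $\|g-f\|_2\le\eta/\sqrt d$, then the theorem, applied to $(g-f)/2$, gives $\|g-f\|_\infty\lesssim1/\log(e/\eta)$.

### 3.2 Adaptive Queries, Exact Labels and Fixed Neurons

For $X=(x_1,\dots,x_n)\in\mathbb S^n$, define
$$\mathcal E(X)=\sup_{f\in\mathcal F}\ \inf_{\beta\in\mathbb R^n}\ \sup_{w\in\mathbb S}\Big|f(w)-\sum_{i=1}^n\beta_i\sigma(x_i\cdot w)\Big|.$$

**Theorem 3.3.**

(a) In the setting of Theorem 3.1, suppose $d\le N\le\exp(e^d)$. The lower bound $c\rho_d(N)$ also holds for randomized algorithms that choose the $x_i\in\mathbb S$ adaptively.

(b) If $d\le n\le e^d$, then $c/\log n\le R(n,d,0)\le C/\log(en/d)$.

(c) If $d\le n\le e^d$, then $\mathcal E(X)\ge c/\log n$ for every $X$, while $\mathbb E\,\mathcal E(X)\le C/\log(en/d)$ for uniform $X$.

(d) If $d\le n\le e^d$, every deterministic algorithm making $n$ adaptive exact queries has worst-case error at least $c/\log n$ on $\mathcal F$.

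For $d^2\le n\le e^d$, the bounds in (b) and (c) match, and the rate is $\Theta(1/\log n)$.

## 4 Roadmap of Proofs

The arguments of Sections 4.2 and 4.3 use Theorems 4.2–4.5, which are stated in Section 4.4.

### 4.1 Basic Definitions

Define
$$U=\sup_{w,z\in\mathbb S}\Big|\frac1n\sum_i\sigma(w\cdot x_i)Q(z\cdot x_i)-\sigma(w\cdot z)\Big|,\qquad V=\sup_{z\in\mathbb S}\Big|\frac1n\sum_i\xi_iQ(z\cdot x_i)\Big|.$$
Integrating against $\nu$, in $w$ and in $z$ respectively, gives
$$\|\hat f-f\|_\infty\le U+\tau V\ \text{ for all }f\in\mathcal F,\qquad\mathcal E(X)\le U.\tag{2}$$

Put $J=(N/\log N)^{1/(d+1)}\ge N^{1/(2d+2)}$. For any absolute constant $A\ge1$, we have $\rho_d(N)\asymp1/\log N$ when $N\le e^{Ad}$, and $\rho_d(N)\asymp1/(dJ)$ when $N>e^{Ad}$.

Finally, let $a(s)=s/\sqrt{1-s^2}$, with $a(\pm1)=\pm\infty$.

### 4.2 Uniform Convergence of the Empirical Kernel

**Theorem 4.1.** If $K\le d\le n$, then
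$$\mathbb EU\le1/K+e^{CK}\sqrt{d/n},\qquad\mathbb EV\le e^{CK}d/\sqrt n.\tag{3}$$
There is $C_2\ge1$ such that, if $K\ge d$ and $n\ge H:=(C_2K/d)^{d-1}\log(eK/d)$, then
$$\mathbb EU\le2/K+\sqrt{H/n},\qquad\mathbb EV\le\sqrt{H/n}.\tag{4}$$

**Proof.** Let $Z(w,z)$ be the centered empirical mean of $\sigma(w\cdot x)Q(z\cdot x)$. By Theorem 4.2(i), $U\le1/K+\sup|Z|$.

Suppose $K\le d$. The sub-Gaussian norm of $v\cdot x$ is at most $C|v|/\sqrt d$. Thus $w\mapsto\sigma(w\cdot x)$ is bounded and Lipschitz in sub-Gaussian norm, with constant $C/\sqrt d$. By Theorem 4.2(ii), the same holds for $z\mapsto Q(z\cdot x)$ with constant $\sqrt d\,e^{CK}$. The products $\sigma(w\cdot x)Q(z\cdot x)$ and $\xi Q(z\cdot x)$ therefore satisfy Lemma A.3, with $\Lambda=e^{CK}$ and $\Lambda=\sqrt d\,e^{CK}$ respectively. This proves (3).

Suppose $K\ge d$, and let $D=(CK/d)^{d-1}\ge1$ be the bound in Theorem 4.2(iii). Take a net $\mathcal N$ of $\mathbb S$ with geodesic mesh $1/(2KD)$ and $\log|\mathcal N|\le Cd^2\log K$. By Lemma A.1(iv) on great circles, the supremum of a polynomial of degree at most $K$ is at most twice its maximum on $\mathcal N$. This applies to $V$ and to $Z(w,\cdot)$. Since $Z$ is $2D$-Lipschitz in $w$,
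$$\sup|Z|\le1/K+2\max_{\mathcal N\times\mathcal N}|Z|.$$
Both products satisfy Lemma A.2 with $v=b=D$. As $d^2\log K\le C^{d-1}\log(eK/d)$, (4) follows for large $C_2$. ∎

### 4.3 Proofs of the Main Results

**Proof of Theorem 3.1.** *Upper bound.* For bounded $N$, use $\hat f=0$. Otherwise $n=\tau^2d^2N\ge dN$.

First let $N>e^{Ad}$, and let $K$ be the largest even integer at most $cdJ$. Choose $c$ small, and then $A$ large enough that $cJ\ge2$. Then $K\ge d$, and
$$K^2H\le d^2(C_2c)^{d+1}\frac N{\log N}\log(eJ)\le N.$$
In particular $H\le n$. By (2) and (4), the risk is at most
$$\frac2K+\frac{1+\tau}{\tau dK}\le\frac4K\lesssim\frac1{dJ}.$$

Now let $N\le e^{Ad}$, and let $K$ be the largest even integer at most $c\log N$, for a new small $c\le1/A$. Then $K\le d$. By (2) and (3), the risk is at most $1/K+2e^{CK}N^{-1/2}\lesssim1/\log N$.

*Lower bound.* We apply Lemma A.4 to the zero function and functions $f_{z_1},\dots,f_{z_M}$ from Theorem 4.3. Take the $z_j$ from Lemma B.1 with $y=c_1\max\{1,a_0\}$. Evaluating at the $z_j$ and using Theorem 4.3(ii) shows that these $M+1$ functions are $\phi(1)/2$-separated in sup norm. The divergence of the data law under $f_z$ from that under zero is
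$$\frac{n\|f_z\|_2^2}{2\tau^2}\le\frac{dN}2\cdot d\|f_z\|_2^2.\tag{5}$$

If $N\le e^d$, take $r=\lceil\log N\rceil$. Then (5) is at most $\frac d2(e^3C_3\theta)^{r/3}$, while $\log M\ge\frac{d-1}2\log(1+c_1^2)$. For a small absolute $\theta$, the lemma gives $R\gtrsim\theta/r\gtrsim1/\log N$.

If $N>e^d$, take $r=d$ and $\theta=c/J$ with $c\le c_1/8$. Then $y\ge J$, so $\log M\ge(d-1)\log J\ge\frac14\log N$. Also, (5) is at most $\frac d2(C_3c)^{d+1}\log N$. For small $c$, the lemma gives $R\gtrsim1/(dJ)$. ∎

**Proof of Theorem 3.2.** Put $\ell=\log(e/\eta)$. Integrating Theorem 4.2(i) against $\nu$ gives
$$\|f\|_\infty\le1/K+\|f\|_2\|Q\|_2.$$
If $\ell>Ad$, let $K$ be the largest even integer at most $cd\eta^{-2/(d+1)}$. Take $c$ small, and then $A$ large enough that $K\ge d$. By Theorem 4.2(iii),
$$K\|f\|_2\|Q\|_2\le d\eta(CK/d)^{(d+1)/2}\le d(Cc)^{(d+1)/2}\le1,$$
so $\|f\|_\infty\le2/K$. If $\ell\le Ad$, let $K$ be the largest even integer at most $c\ell$, for a small $c\le1/A$. Theorem 4.2(ii) gives $\|f\|_\infty\le1/K+\eta e^{CK}\lesssim1/\ell$. When $c\ell<2$, use $\|f\|_\infty\le1$ instead.

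For the lower bound, use $f_z$ from Theorem 4.3. Take $r=\lceil\ell\rceil$ and $\theta=e^{-6}/C_3$ if $\ell\le d$. Take $r=d$ and $\theta=\eta^{2/(d+1)}/C_3$ otherwise. In both cases $d\|f_z\|_2^2\le\eta^2$, and $\|f_z\|_\infty\ge c\theta/r$ has the required order. ∎

**Proof of Theorem 3.3.** (a) Take $f_z$ as in the preceding paragraph, with $\eta^2=1/(dN)$. Let $\mathbb P_0$ and $\mathbb P_z$ be the laws of the transcript under the targets $0$ and $f_z$. The chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_z)=\frac1{2\tau^2}\,\mathbb E_0\sum_i\phi(z\cdot x_i)^2.$$
Its average over uniform $z$ is $n\|f_z\|_2^2/(2\tau^2)\le1/2$. By Pinsker's inequality, some $\mathbb P_z$ is within total variation $1/2$ of $\mathbb P_0$. The risk is therefore at least
$$c\|f_z\|_\infty\gtrsim\Big(\frac1d+\frac1{\log(dN)}\Big)(dN)^{-1/(d+1)}.$$
This is of order $\rho_d(N)$ when $d\le N\le\exp(e^d)$.

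(b), (c) The lower bounds are Theorems 4.5 and 4.4. The upper bounds are trivial for bounded $n/d$. Otherwise they follow from (2) and (3), with $K$ the largest even integer at most $c\log(en/d)$.

(d) Let $x_1,\dots,x_n$ be the queries made when every answer is zero. By Theorem 4.4 and the Hahn–Banach theorem, some $\nu$ with $\|\nu\|_{\rm TV}\le1$ annihilates every function $w\mapsto\sigma(x_i\cdot w)$ and has $\int\sigma(z\cdot w)\,d\nu\ge c/\log n$. Its network $f$ vanishes at all the queries and has $f(z)\ge c/\log n$. The algorithm returns the same output for $f$ and $-f$. ∎

### 4.4 Detailed Roadmap and Key Results

First, the kernel $Q$ nearly reproduces every neuron and has controlled size.

**Theorem 4.2.** For every even $K\ge2$:

(i) $|\mathbb E_x\sigma(w\cdot x)Q(z\cdot x)-\sigma(w\cdot z)|\le1/K$ for all $w,z\in\mathbb S$.

(ii) If $K\le d$, then $|Q(0)|\le\sqrt d\,e^{CK}$ and $Q$ is $de^{CK}$-Lipschitz. Consequently $\|Q\|_2\le\sqrt d\,e^{CK}$.

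(iii) If $K\ge d$, then $Q$ is a polynomial of degree $K$, and $\max\{\|Q\|_2^2,\|Q\|_\infty\}\le(CK/d)^{d-1}$.

Second, one family of spikes is extremal in all regimes.

**Theorem 4.3.** There are absolute constants $c_1\in(0,1)$ and $C_3\ge1$ with the following property. Let $r\in\{1,\dots,d\}$, $\theta\in(0,1]$ and $a_0=\sqrt{r/d}/(8\theta)$. There is an even function $\phi$ such that $f_z(x)=\phi(z\cdot x)$ lies in $\mathcal F$ for all $z\in\mathbb S$, and:

(i) $\phi(1)\ge c\theta/r$.

(ii) $|\phi(s)|\le\phi(1)/2$ whenever $|a(s)|\le c_1\max\{1,a_0\}$.

(iii) $d\|f_z\|_2^2\le(C_3\theta)^{r/3}$. If $r=d$, then also $d\|f_z\|_2^2\le(C_3\theta)^{d+1}$.

Third, exact function values do not reveal these spikes.

**Theorem 4.4.** Let $d\le n\le e^d$ and $x_1,\dots,x_n\in\mathbb S$. There is $z\in\mathbb S$ such that every $\beta\in\mathbb R^n$ satisfies
$$\sup_{w\in\mathbb S}\Big|\sigma(z\cdot w)-\sum_i\beta_i\sigma(x_i\cdot w)\Big|\ge\frac c{\log n}.$$

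**Theorem 4.5.** If $d\le n\le e^d$, then $R(n,d,0)\ge c/\log n$.

### 4.5 Proof Strategy

Pairing polynomial approximation of $|t|$ with moment matching comes from nonsmooth functional estimation (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011). The link between linear estimators and a modulus such as that of Theorem 3.2 is developed by Donoho (1994). Our spikes are spherical relatives of the radial bumps of Ongie et al. (2020) and Wojtowytsch (2024), the latter built from vanishing moments. Three further points give the sharp dependence on $d$.

First, for fixed $K$ the polynomials of degree $K$ have dimension of order $d^K$. We approximate the activation rather than the target, and then invert the eigenvalues $\lambda_k$. This produces a kernel of squared norm only $de^{O(K)}$. Clipping makes it Lipschitz, so uniformity over the sphere costs one further factor of $d$, as for random hyperplane tessellations (Plan and Vershynin, 2014).

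Second, our spikes have $r\asymp\min\{d,\log N\}$ vanishing moments. They need only be small, rather than zero, on the band that contains the data. This permits height $1/r$ in place of $1/d$.

Third, nearby neurons with huge coefficients can cancel, so Theorem 4.4 cannot rely on a coefficient bound. Lemma C.1 replaces it with a Fourier bound that loses only polynomial factors. Its matrix inequality is Vybíral's (2020) variant of the Schur product theorem. Related one-dimensional bounds for Fourier-sparse functions appear in Erdélyi, Musco and Musco (2020).

## 5 Conclusion

We determined the minimax sup-norm risk for bias-free infinite-width ReLU networks, for all sample sizes and all dimensions $d\ge3$. At fixed accuracy the sample complexity is quadratic in $d$ with unit noise, and at most linear without noise. Two questions about exact labels remain: our bounds do not match when $n=d^{1+o(1)}$, and our lower bounds do not cover arbitrary randomized exact queries.

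## Appendix A. Mathematical Tools

**Lemma A.1** (see DeVore and Lorentz, 1993). Let $k\ge1$, and measure distances in the sup norm.

(i) (Bernstein) On $[-1,1]$, the distance from $|t|$ to the polynomials of degree at most $k$ is at least $c/k$.

(ii) (Jackson) Every 1-Lipschitz function on $[-1,1]$ is within $C/k$ of such a polynomial.

(iii) (Markov) Such a polynomial satisfies $\|p'\|_\infty\le k^2\|p\|_\infty$ on $[-1,1]$.

(iv) (Bernstein) A trigonometric polynomial of degree at most $k$ satisfies $\|p'\|_\infty\le k\|p\|_\infty$.

**Lemma A.2** (Boucheron, Lugosi and Massart, 2013, Theorem 2.10 and Corollary 2.6). Suppose $\mathbb E|Y_j|^p\le p!\,vb^{p-2}$ for all $j\le M$ and all integers $p\ge2$. Then the means $\bar Y_j$ of $n$ independent copies satisfy
$$\mathbb E\max_j|\bar Y_j-\mathbb EY_j|\lesssim\sqrt{v\log(2M)/n}+b\log(2M)/n.$$

**Lemma A.3.** Let $Y(u)$, $u\in\mathbb S\times\mathbb S$, be a continuous process. Suppose its subexponential norms satisfy $\|Y(u)\|_{\psi_1}\le\Lambda$ and $\|Y(u)-Y(u')\|_{\psi_1}\le\Lambda|u-u'|$. For $n\ge d$, we have $\mathbb E\sup_u|\bar Y(u)-\mathbb EY(u)|\lesssim\Lambda\sqrt{d/n}$.

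**Proof.** Chain along $2^{-j}$-nets, $j\ge0$, of log-cardinality at most $Cd(j+1)$. By Lemma A.2, level $j$ contributes at most $C\Lambda2^{-j}\big(\sqrt{d(j+1)/n}+d(j+1)/n\big)$. Sum over $j$. ∎

**Lemma A.4** (Tsybakov, 2009, Theorem 2.5). Let $f_0,\dots,f_M$, $M\ge2$, be $2s$-separated. Suppose their data laws satisfy $\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\le\frac1{16}\log M$ for all $j$. Then every estimator has expected error at least $s/4$ on some $f_j$.

## Appendix B. Background on Harmonic Analysis on Spheres

The following facts are standard (Atkinson and Han, 2012). Let $D_k$ be the dimension of the degree-$k$ harmonics, so that $\|P_k\|_2^2=1/D_k$. Then $D_{\le K}:=\sum_{k\le K}D_k\le2\binom{K+d-1}{d-1}$. Every polynomial $p$ of degree at most $K$ on $\mathbb S$ has $\|p\|_\infty\le\sqrt{D_{\le K}}\,\|p\|_2$.

Let $\zeta$ be a coordinate of a uniform point of $\mathbb S^{d-2}$. Its density on $(-1,1)$ is $g(t)=g(0)(1-t^2)^{(d-4)/2}$, with $g(0)\le C\sqrt d$. We have
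$$sP_k(s)=\frac{kP_{k-1}(s)+(k+d-2)P_{k+1}(s)}{2k+d-2},\qquad P_k(s)=\mathbb E\big(s+i\sqrt{1-s^2}\,\zeta\big)^k.\tag{6}$$
The even moments of $\sqrt d\,z\cdot x$ and of $\sqrt{d-1}\,\zeta$ are at most those of a standard Gaussian.

The Funk–Hecke formula gives $\mathbb E_x|w\cdot x|P_k(z\cdot x)=\lambda_kP_k(w\cdot z)$. For even $k$ (Groemer, 1996, Section 3.4),
$$|\lambda_k|=\frac{\Gamma(d/2)\,|\Gamma((k-1)/2)|}{2\pi\,\Gamma((k+d+1)/2)},\qquad\frac{|\lambda_{k+2}|}{|\lambda_k|}=\frac{|k-1|}{k+d+1},\qquad\lambda_0\asymp d^{-1/2}.\tag{7}$$
For $v,v'\in\mathbb S$ and $t=v\cdot v'$, the arc-cosine formula (Cho and Saul, 2009) yields
$$d\,\mathbb E_x|v\cdot x||v'\cdot x|=\frac2\pi\big(\sqrt{1-t^2}+t\arcsin t\big)=\sum_{k\text{ even}}\kappa_kt^k,\tag{8}$$
where $\kappa_k=\frac2\pi\binom k{k/2}2^{-k}(k-1)^{-2}\gtrsim(k+1)^{-5/2}$.

**Lemma B.1.** For $y>0$, $1\le r\le d$ and uniform $x$,
$$\Pr\big(|a(z\cdot x)|>y\big)\le(1+y^2)^{-(d-1)/2}\le\min\Big\{y^{-(d-1)},\ \Big(\frac r{dy^2}\Big)^{r/3}\Big\}.$$
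Moreover, there are $M\ge\max\{3,(1+y^2)^{(d-1)/2}\}$ points $z_j\in\mathbb S$ with $|a(z_j\cdot z_l)|\le y$ for all $j\ne l$.

**Proof.** Define $\alpha\in(0,\pi/2)$ by $\sin^2\alpha=1/(1+y^2)$. The probability equals $\int_0^\alpha\sin^{d-2}t\,dt\big/\int_0^{\pi/2}\sin^{d-2}t\,dt$. The substitution $\sin t=\sin\alpha\sin t'$ has $dt\le\sin\alpha\,dt'$, which bounds the ratio by $\sin^{d-1}\alpha$. The last estimate uses $(d-1)/2\ge d/3$ and $(1+y^2)^{d/r}\ge dy^2/r$.

For the packing, extend an orthonormal basis to a maximal set with the stated property. The sets $\{x:|a(z_j\cdot x)|>y\}$ then cover $\mathbb S$. ∎

## Appendix C. Detailed Proofs

### C.1 Proof of Theorem 4.2

Let $\Delta(t)=p_K(t)-|t|$. The tail of the Chebyshev series gives
$$\|\Delta\|_\infty\le1/K,\qquad\int_{-1}^1\Delta(t)^2(1-t^2)^{-1/2}dt\le CK^{-3}.\tag{9}$$
Since $\sigma(t)=(|t|+t)/2$ and $q$ is even, the Funk–Hecke formula gives
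$$\mathbb E_x\,\sigma(w\cdot x)\big(q(z\cdot x)+d\,z\cdot x\big)=\sigma(w\cdot z)+\tfrac12\Delta(w\cdot z).\tag{10}$$
This proves (i) whenever $L=1$, and in particular for $K\ge d$.

*The case $K\le d$.* The absolute monomial coefficients of $T_k$ sum to at most $3^k$. By the recurrence in (6), every monomial is a convex combination of the $P_k$. Hence $\sum_k|b_k|\le C3^K$.

For even $k$ with $2\le k\le d$, (7) and the integral formula in (6) give
$$|\lambda_k|^{-1}\le C\sqrt d\,(Cd/k)^{k/2},\qquad|P_k(s)|\le2^{k/2}\Big(s^k+\big(\tfrac k{d-1}\big)^{k/2}\Big).$$
Also $(ds^2/k)^{k/2}\le8^{k/2}e^{ds^2/16}$. Therefore, with $C_1$ independent of $A_0$,
$$|q(s)|\le\sqrt d\,e^{C_1K}e^{ds^2/16}\quad\text{on }[-1,1].\tag{11}$$

Suppose $L<1$, and write $s=z\cdot x$. Since $\mathbb Ee^{ds^2/4}\le\sqrt2$,
$$\mathbb E\big(q(s)-q([s]_L)\big)^2\le4de^{2C_1K}\,\mathbb E\big[e^{ds^2/8}\mathbf 1\{ds^2>A_0K\}\big]\le6d\,e^{(2C_1-A_0/8)K}.$$
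Fix $A_0$ so that this is at most $d/(4K^2)$ for all $K\ge2$. By Cauchy–Schwarz, clipping changes (10) by at most $1/(2K)$. This proves (i).

On $[-L,L]$, (11) gives $|q|\le\sqrt d\,e^{CK}$. As $L\ge d^{-1/2}$, Markov's inequality gives $|q'|\le K^2de^{CK}$ there. This proves (ii).

*The case $K\ge d$.* For even $k\le K$, the degree-$k$ component of $\Delta$ is $(b_k-\lambda_kD_k)P_k$. Summing over these $k$,
$$q=\sum_kD_kP_k+\sum_k\lambda_k^{-1}(b_k-\lambda_kD_k)P_k.$$
Since $|\lambda_k|$ decreases along even $k$, it follows that
$$\|q\|_2^2\le2D_{\le K}+2\lambda_K^{-2}\|\Delta\|_2^2.$$
We have $D_{\le K}\le(CK/d)^{d-1}$. The density of $z\cdot x$ is at most $C\sqrt d$, so (9) gives $\|\Delta\|_2^2\le C\sqrt d\,K^{-3}$. Using $\Gamma(u+h)\le(u+h)^h\Gamma(u)$ and Stirling's formula in (7) gives $\lambda_K^{-2}\le(CK/d)^{d+2}$.

Thus $\|Q\|_2^2=\|q\|_2^2+d\le(CK/d)^{d-1}$. The inequality $\|Q\|_\infty\le\sqrt{D_{\le K}}\,\|Q\|_2$ completes (iii). ∎

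### C.2 Proof of Theorem 4.3

Put $\delta=\theta/r$. By Lemma A.1(i), rescaling and the Hahn–Banach theorem, there is a signed measure $\omega$ on $[-\theta,\theta]$ with
$$\|\omega\|_{\rm TV}\le\tfrac13,\qquad\int t^j\,d\omega=0\quad(0\le j\le r+1),\qquad\int|t|\,d\omega\ge c\delta.$$
Let $\psi(y)=\int|y+t|\,d\omega(t)$. This function vanishes outside $[-\theta,\theta]$, and Lemma A.1(ii) gives $|\psi|\le C\delta$. Its second distributional derivative is twice the reflection of $\omega$. Integrating by parts twice gives $\int y^j\psi(y)\,dy=0$ for $0\le j<r$.

Let $u$ be uniform on the unit sphere of $z^\perp$, and define
$$f_z(x)=\mathbb E_u\int|(u+tz)\cdot x|\,d\omega(t).$$
Each absolute value is a sum of two ReLU neurons whose weights have norm at most $\sqrt2$. Since $2\sqrt2/3<1$, we have $f_z\in\mathcal F$.

Write $s=z\cdot x$ and $a=a(s)$. Then $u\cdot x$ has the law of $\sqrt{1-s^2}\,\zeta$, so $f_z(x)=\phi(s)$, where $\phi(0)=0$ and
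$$\phi(s)=|s|\,\mathbb E\,\psi(\zeta/|a|).$$
Thus $\phi(1)=\psi(0)\ge c\delta$, which is (i), and $|\phi(s)|\le C\delta|s|$. For $|s|<1$, a change of variables gives
$$\phi(s)=\sqrt{1-s^2}\,\Phi(a),\qquad\Phi(a)=a^2\int_{-\theta}^\theta\psi(y)g(ay)\,dy.\tag{12}$$

Let $\varrho=\frac12\sqrt{r/d}=4\theta a_0$. On the complex disc $|t|\le\varrho$, the function $g$ is analytic and bounded by $C\sqrt d\,e^{r/8}$. Hence $\Phi$ is analytic on the complex disc $|a|\le a_0$. The Taylor terms of $g$ of degree less than $r$ contribute nothing to (12). Cauchy's estimate for the remaining terms gives, for $|a|\le a_0$,
$$|\Phi(a)|\le C|a|^2\delta\theta\sqrt d\,e^{r/8}\Big(\frac{|a|}{4a_0}\Big)^r\le C\delta|a|\Big(\frac{|a|}{a_0}\Big)^r,\tag{13}$$
where we used $|a|\theta\sqrt d\le\sqrt r$. Therefore
$$|\phi(s)|\le C\delta|s|\min\{1,(|a|/a_0)^r\}.$$
Since $|s|\le|a|$, this proves (ii) for a small $c_1$.

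For (iii), let $x$ be uniform and put $W=\min\{1,(|a|/a_0)^{2r}\}$. Then $\|f_z\|_2^2\le C\delta^2\,\mathbb E[s^2W]$, and
$$\mathbb EW=\int_0^12rv^{2r-1}\Pr(|a|>a_0v)\,dv.$$
Lemma B.1 bounds the probability by $(8\theta/v)^{2r/3}$, so $\mathbb EW\le\frac32(8\theta)^{2r/3}$. Using $\mathbb Es^4\le3/d^2$, $W^2\le W$ and Cauchy–Schwarz, we obtain $d\|f_z\|_2^2\le C(8\theta)^{r/3}$.

If $r=d$, the lemma also bounds the probability by $(8\theta/v)^{d-1}$. Then $\mathbb EW\le2(8\theta)^{d-1}$, and $\|f_z\|_2^2\le Cd^{-2}(8\theta)^{d+1}$. Both claims follow for large $C_3$. ∎

### C.3 Proof of Theorem 4.4

**Lemma C.1.** Let $\mu=\sum_{j=1}^m\mu_j\delta_{v_j}$ be a real measure on $\mathbb S$ that is invariant under $v\mapsto-v$. Put $h(w)=\int|w\cdot v|\,d\mu(v)$ and $\hat\mu(u)=\int e^{iu\cdot v}d\mu(v)$. For all $z\in\mathbb S$ and $t\in\mathbb R$,
$$|\hat\mu(tz)|\le C\sqrt{md}\,(1+|t|)^3\|h\|_2.$$

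**Proof.** Put $T=1+|t|$. Let $Y\in\mathbb R^d$ have $z$-component uniform on $[-T/2,T/2]$, and an independent $N(0,\frac{T^2}2I)$ component in $z^\perp$.

The matrix $B_{jl}=\mathbb Ee^{iY\cdot(v_j-v_l)}$ is real and positive semidefinite, with unit diagonal. So it is the Gram matrix of unit vectors $\alpha_j\in\mathbb R^m$. For complex $\gamma_j$,
$$\Big|\sum_j\gamma_j\Big|^2=\Big|\operatorname{tr}\sum_j\gamma_j\alpha_j\alpha_j^\top\Big|^2\le m\Big\|\sum_j\gamma_j\alpha_j\alpha_j^\top\Big\|_F^2=m\sum_{j,l}\gamma_j\bar\gamma_lB_{jl}^2.$$
Take $\gamma_j=\mu_je^{itz\cdot v_j}$, and let $Y'$ be an independent copy of $Y$. The inequality becomes
$$|\hat\mu(tz)|^2\le m\,\mathbb E|\hat\mu(tz+Y+Y')|^2.$$

The $z$-component of $tz+Y+Y'$ has density at most $1/T$, supported in $[-2T,2T]$. The orthogonal component is independent and exactly $N(0,T^2I)$. The joint density is thus at most $\sqrt{2\pi}\,e^2<19$ times that of $N(0,T^2I_d)$. Consequently
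$$|\hat\mu(tz)|^2\le19m\sum_{j,l}\mu_j\mu_le^{-T^2|v_j-v_l|^2/2}=19m\sum_{k\ge0}e^{-T^2}\frac{T^{2k}}{k!}M_k,$$
where $M_k=\|\sum_j\mu_jv_j^{\otimes k}\|^2$.

By symmetry, $M_k=0$ for odd $k$. By (8), $d\|h\|_2^2=\sum_{k\text{ even}}\kappa_kM_k$, so $M_k\le C(k+1)^3d\|h\|_2^2$. Finally, a Poisson variable $k$ with mean $T^2\ge1$ has $\mathbb E(k+1)^3\le CT^6$. ∎

**Proof of Theorem 4.4.** Let $r=\lceil\log n\rceil\le d$ and $a_1=5\sqrt{r/d}$. Since $n\,25^{-r/3}<1$, Lemma B.1 and a union bound give a point $z$ with $|a(z\cdot x_i)|\le a_1$ for all $i$.

Fix $\beta$, let $G(w)=\sum_i\beta_i\sigma(x_i\cdot w)$, and let $\varepsilon=\sup_w|\sigma(z\cdot w)-G(w)|$. We may assume $\varepsilon\le1$, so that $\|G\|_2\le2$. Take $\phi$, $\Phi$ and $\delta$ from Appendix C.2, with this $r$ and a constant $\theta\le1/120$. Integrating $\sigma(z\cdot w)-G(w)$ against the measure that represents $f_z$ gives
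$$\varepsilon\ge\phi(1)-\Big|\sum_i\beta_i\phi(z\cdot x_i)\Big|.\tag{14}$$

Fix a smooth even $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Define
$$\tilde\phi(s)=\chi\big(a(s)/a_1\big)\phi(s),$$
extended by zero to $\mathbb R$. It is even and agrees with $\phi$ at every $z\cdot x_i$.

On the complex disc $|a|\le3a_1$ we have $|a|/a_0\le120\theta$, so (13) gives $|\Phi|\le C\delta(120\theta)^r$. On the support of $\tilde\phi$ we have $|a(s)|\le10$, so the first five derivatives of $a(s)$ and $\sqrt{1-s^2}$ are bounded there by absolute constants. Since $a_1\ge d^{-1/2}$, (12) and Cauchy's estimates give
$$\|\tilde\phi\|_{C^5}\le Cd^{5/2}\delta(120\theta)^r.$$
As $\tilde\phi$ is supported in $[-1,1]$, its Fourier transform at $t$ is at most $C\|\tilde\phi\|_{C^5}(1+|t|)^{-5}$.

Apply Lemma C.1 to $\mu=\frac14\sum_i\beta_i(\delta_{x_i}+\delta_{-x_i})$. Here $h$ is the even part of $G$, so $\|h\|_2\le2$. Fourier inversion and $d\le n\le e^r$ yield
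$$\Big|\sum_i\beta_i\phi(z\cdot x_i)\Big|=2\Big|\int\tilde\phi(z\cdot v)\,d\mu(v)\Big|\le C\sqrt{nd}\,\|\tilde\phi\|_{C^5}\le C\delta(120e^4\theta)^r.$$
For a small absolute $\theta$, this is at most $\phi(1)/2$. Then (14) gives $\varepsilon\ge c\theta/r\gtrsim1/\log n$. ∎

### C.4 Proof of Theorem 4.5

We hide a spike behind a small random network. Let $\eta=n^{-B}$, with an absolute constant $B$ chosen below. Theorem 3.2 provides $f\in\mathcal F$ with $\|f\|_2\le\eta$ and
$$b:=\|f\|_\infty\ge c\,\eta^{2/(d+1)}/\log(e/\eta).$$
Since $d\ge3$, we have $\|f\|_2/b\le C\eta^{1/4}$, with $C$ independent of $B$. Since $n\le e^d$, we also have $b\gtrsim1/\log n$ once $B$ is fixed.

Draw independent uniform $w_1,\dots,w_m\in\mathbb S$ and independent standard Gaussians $\gamma_j$, and put
$$h(x)=\frac b{200m}\sum_{j=1}^m\gamma_j|w_j\cdot x|.$$
By Markov's inequality, $h\in\frac b{10}\mathcal F$ with probability at least $0.9$. On that event, $h$ and $h+f/2$ both lie in $\mathcal F$. Their sup norms are at most $0.1b$ and at least $0.4b$, respectively.

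Condition on the $x_i$ and the $w_j$. The label vectors of these two targets are Gaussian, with means $0$ and $\frac12(f(x_i))_i$. Their common covariance is $b^2\hat\Gamma/(200^2m)$, where
$$\hat\Gamma_{il}=\frac1m\sum_j|w_j\cdot x_i||w_j\cdot x_l|.$$

By Lemma B.1 and a union bound, $(x_i\cdot x_l)^2\le1-e^{-15}$ for all $i\ne l$, except with probability $n^2e^{-5d}\le e^{-9}$. In that case, for some even $k\le C\log n$, diagonal dominance gives $((x_i\cdot x_l)^k)_{il}\succeq I/2$. Every term of (8) contributes a positive semidefinite matrix, so
$$\Gamma:=\mathbb E_w\hat\Gamma\succeq\frac{\kappa_k}{2d}I\succeq n^{-C}I.$$
Moreover, $\mathbb E\|\hat\Gamma-\Gamma\|_F^2\le n^2/m$. Take $m$ to be a large enough absolute power of $n$. With probability at least $0.9$, we then have both $\hat\Gamma\succeq\frac12n^{-C}I$ and $\sum_if(x_i)^2\le30n\|f\|_2^2$.

On this event, the divergence between the two Gaussian laws is at most $n^C\eta^{1/2}$, with $C$ independent of $B$. Choose $B$ so that this is at most $1/50$. By Pinsker's inequality, the two unconditional data laws are within total variation $0.2$.

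For any estimator, the test $\mathbf 1\{\|\hat f\|_\infty\ge b/4\}$ therefore has error probabilities summing to at least $0.8$. For one of the two random targets, with probability at least $0.4-0.1$, the target lies in $\mathcal F$ and the estimation error is at least $0.15b$. The target is independent of the $x_i$, so $R(n,d,0)\ge0.045\,b\gtrsim1/\log n$. ∎
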